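\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,booktabs}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}
\title{Cross-Country Exit Incentives without Commitment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several countries host polluting firms, and each decides when to close its own. Exits are irreversible and benefit the other countries. Countries may pay one another at any time, but no promise to pay or to close is binding. We determine all pure-strategy subgame-perfect outcomes of this continuous-time game under complete information, for any number of countries and firms, when costs are integrable and martingales are continuous. They are the exit plans that satisfy two inequalities built from single-country stopping problems. The cheapest one is given by a recursion of optimal stopping problems, and it is enforced by short postponements of the next exit. We then solve the geometric Brownian model of Aïd, Pang and Tan, in which perpetual production has infinite expected cost. There, a plan with finite expected damages is an equilibrium outcome if and only if the last firm closes at a level at which its own country would close it unaided. All the other exits can follow the planner's timetable without any contract.
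\end{abstract}

{\bf keywords}: incentives, voluntary transfers, stochastic game, stopping times, pollution control.

\medskip
{\bf AMS}: 60G40, 91A15, 91A55, 91B76.

\tableofcontents

\section{Introduction}

In 2007, Ecuador offered to leave the oil of the Yasuní-ITT block underground in exchange for 3.6 billion dollars from the rest of the world. It abandoned the plan in 2013, having collected less than one percent of this sum. Any bargain of this kind between sovereign states faces the same obstacle. A country that is paid first can keep the money and go on producing. A country that closes first has nothing left to sell.

Aïd, Pang and Tan (2025) study how a regulator can buy the exit of polluting firms. When two countries each regulate their own market, each would like the other to move first, and both close too late. The authors leave open the design of payments between countries that would remove this obstacle. If contracts were enforceable, the countries could simply sign the planner's timetable and share the gain. We answer the question when nothing is enforceable.

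Backward induction suggests that payments are then useless. Nobody pays after the last exit, so the last firm closes only when its own country wants it to. Nothing then seems to be at stake in the last stage, so nobody pays for the previous exit either, and so on. The first step of this argument is correct, but the second is not. A country that wants to close can still be made to \emph{wait} a little, because it expects to be paid at the end of the wait. The threat of repeated short waits allows it to collect the whole benefit that its exit confers on the others. That money can reward an earlier exit, which creates more to collect.

\medskip
\noindent{\bf Results} We work with complete information, pure strategies and a filtration whose martingales are continuous. First, for integrable costs, we characterise all subgame-perfect outcomes (Theorem~\ref{thm:all}). No Markov property, symmetry or patience is needed. The worst equilibrium cost of a country is exactly its cost in a world where no foreign firm ever closes, even when the other countries would gain from closing at once. Consequently, every Nash outcome is subgame-perfect. Second, an equilibrium always exists, and the cheapest one solves a recursion of optimal stopping problems (Theorem~\ref{thm:best}). Its punishments waste arbitrarily little beyond the cost of an infinitesimal delay. Third, when damages are convex in total production and may always become large relative to exit costs, the loss from the absence of contracts vanishes as firms become small (Theorem~\ref{thm:small}). Finally, in the model of Aïd, Pang and Tan, with any number of heterogeneous countries and firms, the only constraint besides finite damages bears on the last exit (Theorem~\ref{thm:last}). In a version of their crude oil example, voluntary payments remove 86\% of the cost of non-cooperation.

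\medskip
\noindent{\bf Related literature} The closest general theory is that of Goldlücke and Kranz (2018) on discrete-time stochastic games with voluntary transfers. From them, from Levin (2003) and from Abreu (1988) we take the summation of incentive constraints across players and the use of simple penal codes. In that theory the worst equilibrium payoffs are unknowns, to be computed together with the equilibrium. Our contribution is to identify them in continuous-time exit games, which reduces the game to single-agent problems. Panov (2019) studies voluntary transfers in continuous-time repeated games. Jackson and Wilkie (2005) and Dutta and Siconolfi (2017) allow commitment to contingent transfers.

Cooperation with irreversible actions has mostly been obtained by dividing these actions into ever smaller steps; see Marx and Matthews (2000), Lockwood and Thomas (2002), Pitchford and Snyder (2004) and Matthews (2013). Martin and Schlag (2020) use finitely many steps and approximate equilibria. Here there are finitely many indivisible exits and the equilibria are exact. The idea of a costly delay sustained by a later reward comes from the models of strikes of Haller and Holden (1990) and Fernandez and Glazer (1991), in which agreements are binding. Shavell and Spier (2002) study repeated threats without commitment, and Harstad (2012, 2016) studies payments for conservation. For exit games without transfers, see Ghemawat and Nalebuff (1985) and Murto (2004). Our extensive form is in the spirit of Murto and Välimäki (2013) and Riedel and Steg (2017).

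\medskip
\noindent{\bf Roadmap} Section~\ref{sec:finite} defines the game and solves it for finite damages. Section~\ref{sec:gbm} treats the model of Aïd, Pang and Tan, and Section~\ref{sec:appli} gives a numerical illustration. The proofs are in the Appendix.

\section{The case of finite damages}\label{sec:finite}

\subsection{Model}

The filtration $(\cF_t)$ satisfies the usual conditions, $\cF_0$ is trivial and all martingales are continuous. This covers Brownian filtrations and deterministic models. We write $\E_t$ for the conditional expectation given $\cF_t$. All amounts are discounted to time $0$.

There are $n\ge2$ countries and a set $\cN$ of $N$ firms. Firm $k$ is located in country $o(k)$, and $\cN_i$ is the set of firms of country $i$. While the set of open firms is $S$, country $i$ bears a progressively measurable running cost $D^i_t(S)\ge0$. We put $D:=\sum_iD^i$. Closing firm $k$ at time $t$ costs its country $C^k_t\ge0$, a continuous adapted process which includes lost profits and domestic compensation. We write $S\setminus k$ for $S\setminus\{k\}$ and $C(B)$ for $\sum_{k\in B}C^k$. In this section we assume:

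\begin{itemize}
\item[(E)] Foreign firms are harmful: $D^i_t(S\setminus k)<D^i_t(S)$ whenever $k\in S\setminus\cN_i$.
\item[(F)] The variables $\int_0^\infty D^i_t(S)\dd t$ and $\sup_tC^k_t$ have a finite moment of some order greater than one, and $C^k_t\to C^k_\infty:=0$ as $t\to\infty$.
\end{itemize}

\noindent{\bf The game.} Play proceeds in rounds, held at stopping times $0=T_0\le T_1\le\cdots$. In round $q$, on $\{T_q<\infty\}$, each country closes any of its open firms and makes nonnegative payments to the others. These actions are simultaneous and $\cF_{T_q}$-measurable. Having observed them, each country proposes a stopping time $\ge T_q$, and $T_{q+1}$ is the earliest proposal. So any country can act whenever it likes, and several rounds may take place at the same date.

A \emph{history} is a sequence of such dates and actions, whether or not it agrees with earlier proposals. A \emph{strategy} assigns an action to every finite history that ends with a date, and a proposal to every one that ends with actions. It must be \emph{local}: if two histories coincide on an event, so do the responses, almost surely. It must also be \emph{non-chattering}: along any infinite history, almost surely, only finitely many rounds in each bounded time interval fall on the date it proposes. Thus a profile of strategies generates a unique play after every history, with $T_q\to\infty$. A \emph{deviation} is any choice of actions and proposals by one country that does not chatter along the resulting play.

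The \emph{outlays} of a country are its running costs, exit costs and payments. Its \emph{cost} after a history is the conditional expectation of its future outlays minus that of its future receipts. The cost is $+\infty$ when the first term is infinite. An \emph{equilibrium} is a subgame-perfect profile: after every history, all costs are finite and no deviation lowers the deviator's cost with positive probability. A \emph{Nash equilibrium} meets these requirements at the start of the game only.

\medskip
\noindent{\bf Plans.} Let $\nu$ be a stopping time and $S\subset\cN$. A \emph{plan} from $(\nu,S)$ consists of stopping times $\nu=\tau_0\le\tau_1\le\dots\le\tau_{|S|}\le\tau_{|S|+1}=\infty$ and distinct $\cF_{\tau_r}$-measurable firms $k_r\in S$. Firm $k_r$ exits at $\tau_r$ if this time is finite. During \emph{stage} $r$, which is the interval $[\tau_r,\tau_{r+1}]$, the open set is $S_r:=S\setminus\{k_1,\dots,k_r\}$. The remaining total cost is then
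\[
V^r_t:=\E_t\Big[\int_t^\infty D_s(S_s)\dd s+\sum_{l>r}C^{k_l}_{\tau_l}\Big],
\]
where $S_s$ is the open set at time $s$. Unless stated otherwise, plans start from $(0,\cN)$ and $V_0:=V^0_0$. The \emph{outcome} of a profile consists of its plan, with exits of the same round listed by index, and its vector $u$ of initial costs.

The \emph{stand-alone cost} $A^i_t(S)$ is the least conditional expected running and exit cost of country $i$ over the plans from $(t,S)$ that close only firms of $\cN_i$. It is the value of a standard multiple stopping problem. For $k\in S$ and $j=o(k)$, we put
\begin{equation}\label{eq:defs}
\begin{gathered}
A(S):=\sum_iA^i(S),\qquad \bar A^k(S):=A^j(S)+\sum_{i\ne j}A^i(S\setminus k),\\
H^k(S):=C^k+A^j(S\setminus k)-A^j(S).
\end{gathered}
\end{equation}
The process $H^k(S)\ge0$ is the \emph{sacrifice} made by country $j$ if it closes $k$ now.

\subsection{Main result}

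\begin{Definition}
A plan is \emph{self-enforcing} if, almost surely and for every $r$,
\begin{align}
V^r_t&\le A_t(S_r)&&\text{for }\tau_r\le t<\tau_{r+1},\tag{S1}\\
V^r_{\tau_{r+1}}&\le\bar A^{k_{r+1}}_{\tau_{r+1}}(S_r)&&\text{on }\{\tau_{r+1}<\infty\}.\tag{S2}
\end{align}
\end{Definition}

Call $A(S_r)-V^r$ the \emph{surplus} of the plan. Condition (S1) says that the surplus is never negative. Condition (S2) is equivalent to
\[
A(S_{r+1})-V^{r+1}\ \ge\ H^{k_{r+1}}(S_r)\qquad\text{at }\tau_{r+1}.
\]
In words, the surplus that remains \emph{after} an exit must cover the sacrifice that this exit requires.

\begin{Theorem}[{\rm All equilibrium outcomes}]\label{thm:all}
Assume {\rm(E)} and {\rm(F)}. For a plan and a vector $u\in\mathbb R^n$, the following are equivalent.

\smallskip\noindent{\rm(i)} They form the outcome of an equilibrium.

\smallskip\noindent{\rm(ii)} They form the outcome of a Nash equilibrium.

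\smallskip\noindent{\rm(iii)} The plan is self-enforcing, $\sum_iu^i=V_0$, and $u^i\le A^i_0(\cN)$ for every $i$.

\smallskip\noindent The equilibrium can be chosen so that, on its path, payments are made only just before exits.
\end{Theorem}

The equilibrium works as follows. Just before an exit, accounts are settled so that each foreign country has paid in advance for the benefit it is about to receive. The closing country is rewarded with the surplus of the rest of the plan, which it collects at the next exit. If a country departs from this scheme, the next exit is postponed for a short while and the scheme restarts with none of the surplus going to that country.

The best equilibrium is obtained by induction on the open set. Let $W(\emptyset):=A(\emptyset)$, and for $S\ne\emptyset$ and $k\in S$ let
\begin{align}
F^k(S)&:=\big\{t<\infty:\ C^k_t+W_t(S\setminus k)\le\bar A^k_t(S)\big\},\notag\\
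W_t(S)&:=\essinf_{\tau\ge t,\ k}\ \E_t\Big[\int_t^\tau D_s(S)\dd s+\big(C^k_\tau+W_\tau(S\setminus k)\big)\1_{\{\tau<\infty\}}\Big].\label{eq:W}
\end{align}
In \eqref{eq:W}, $k$ is $\cF_\tau$-measurable and $\tau\in F^k(S)$ on $\{\tau<\infty\}$. Without this last constraint, \eqref{eq:W} would be the planner's dynamic programming equation.

\begin{Theorem}[{\rm Optimal exit incentives between countries}]\label{thm:best}
Assume {\rm(E)} and {\rm(F)}.

\smallskip\noindent{\rm(i)} We have $W(S)\le A(S)$. The infimum in \eqref{eq:W} is attained, and the resulting plan is the cheapest self-enforcing plan. In particular, an equilibrium exists.

\smallskip\noindent{\rm(ii)} The Pareto-efficient equilibrium cost vectors form the simplex
\[
\Big\{u:\ \sum_iu^i=W_0(\cN),\quad u^i\le A^i_0(\cN)\text{ for all }i\Big\}.
\]

\noindent{\rm(iii)} Let $\varepsilon(\cdot)$ be positive, continuous and nonincreasing. Each of these vectors is attained by an equilibrium whose total cost, after any history ending at date $t$ with open set $S$, is at most $W_{t+}(S)+\varepsilon(t)$.
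\end{Theorem}

By (ii), a single timetable serves every efficient equilibrium. The countries disagree only about money, and no longer about who moves first. By (iii), wherever $W$ is continuous, renegotiating a punishment would gain at most $\varepsilon$.

\subsection{The case of a single firm}

Let $N=1$ and $D(\emptyset)=0$. Then $F^1$ is the set of dates at which the host country would close unaided, so payments cannot advance the exit. They can nevertheless be large, as a deterministic example shows.

Let the damages be $d_1e^{-\rho t}$ at home and $d_2e^{-\rho t}$ abroad, and let $C_t=ce^{-\rho t}$ with $c<d_1/\rho$. The host wants to close at once. It asks for $d_2/\rho$ and closes when it is paid. If it is refused, it waits for a time $\epsilon$ and asks again. If it fails to follow this rule, it receives nothing. The foreign country is indifferent between paying now, paying later and never paying. The host is willing to wait as soon as
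\[
(1-e^{-\rho\epsilon})(d_1/\rho-c)\le e^{-\rho\epsilon}d_2/\rho,
\]
which holds for small $\epsilon$. The same argument works on a time grid of mesh $\epsilon$. Thus the last firm carries a surplus $d_2/\rho$, which can be used to reward an earlier exit.

\subsection{The case of many small firms}

Let the firms have market shares $\lambda_k>0$ summing to one, and put $\lambda(S):=\sum_{k\in S}\lambda_k$. Suppose that
\[
D^i_t(S)=s_iZ_t\,\phi(\lambda(S)),\qquad 0\le C^k_t\le\lambda_k\bar C_t.
\]
The damage shares $s_i>0$ sum to one. The function $\phi\in C^1([0,1])$ is convex and strictly increasing, with $\phi(0)=0$. The process $Z>0$ and the continuous process $\bar C>0$ satisfy the conditions that (F) imposes on $D^i$ and $C^k$. Put $P_t:=\E_t\int_t^\infty Z_s\dd s$.

\begin{Theorem}\label{thm:small}
Assume that $\mathbb P\big(\sup_{s\ge t}P_s/\bar C_s>L\,\big|\,\cF_t\big)>0$ a.s.\ for all $t$ and $L$. There is a function $e$, depending only on $(s_i)$, $\phi$, $Z$ and $\bar C$, such that $e(\delta)\to0$ as $\delta\to0$ and the following holds. If $\max_k\lambda_k\le\delta$, then $W_0(\cN)\le V_0+e(\delta)$ for every plan.
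\end{Theorem}

\begin{Remark}
The assumption only asks that very high damages always remain possible, however unlikely or distant. It cannot simply be dropped. If $H^k_t(S)>0$ for all $k$, $S$ and $t$, no country ever closes a firm unaided. By induction $W(S)=A(S)$ and every $F^k(S)$ is empty. Then no firm closes in any equilibrium, whatever the social gain.
\end{Remark}

\section{The case of fast-growing damages}\label{sec:gbm}

\subsection{The setting with $n$ regulators}

We now take the model of Aïd, Pang and Tan (2025). Production $X$ is a geometric Brownian motion with $X_0=x_0$, volatility $\sigma>0$ and drift $\mu>\sigma^2/2$, and it generates the filtration. With $\ell>0$, $c_k>0$, $\gamma\ge2$, and shares $s_i$ and $\lambda_k$ as above, let
\[
D^i_t(S)=s_i\,\ell\,e^{-\rho t}\big(\lambda(S)X_t\big)^\gamma,\qquad C^k_t=c_ke^{-\rho t}X_t.
\]
Their standing assumption is $\mu<\rho<\gamma\mu+\frac12\sigma^2\gamma(\gamma-1)$. Under it, leaving a firm open forever has infinite expected cost, so (F) fails. (For $\rho$ strictly above this range, Theorems~\ref{thm:all}--\ref{thm:small} apply.) As in their paper, put
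\[
a:=\frac1{\gamma\mu+\frac12\sigma^2\gamma(\gamma-1)-\rho},\qquad b:=\frac1{\rho-\mu},
\]
and let $m\in(1,\gamma)$ be the positive root of $\mu m+\frac12\sigma^2m(m-1)=\rho$. For $\Delta,c>0$, the function
\[
\Phi(\Delta,c;y):=a\ell\Delta\,y^{\gamma-m}+c\,y^{1-m}
\]
decreases and then increases in $y$. Its minimum is at
\[
y(\Delta,c):=\Big(\frac{m-1}{\gamma-m}\,\frac{c}{a\ell\Delta}\Big)^{1/(\gamma-1)}.
\]
If $k$ is the only open firm, its country closes it unaided when $X\ge z_k:=y(s_{o(k)}\lambda_k^\gamma,c_k)$.

\begin{Theorem}[{\rm Only the last exit is constrained}]\label{thm:last}
{\rm(i)} A plan is the plan of an equilibrium if and only if its expected damages are finite and
\begin{equation}\label{eq:last}
X_{\tau_N}\ge z_{k_N}\qquad\text{a.s.\ on }\{\tau_N<\infty\}.
\end{equation}
If at least two countries host firms, its total cost can be divided among the countries in any way.

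\smallskip\noindent{\rm(ii)} Take any plan with finite expected damages, and postpone its last exit until $X\ge z_{k_N}$. The result is the plan of an equilibrium, and its total cost is higher by at most
\[
\max_k\ (\lambda_kx_0)^m\,\Phi\big(1,c_k/\lambda_k;\lambda_kz_k\big).
\]
\end{Theorem}

The product $\lambda_kz_k$ depends on firm $k$ only through its unit exit cost $c_k/\lambda_k$ and the damage share of its country. For given values of these, the bound in (ii) is of order $\lambda_k^m$ with $m>1$. It is therefore of smaller order than the value of a single firm.

\begin{Remark}
One open firm is enough to enforce any payment here, because refusing forever is infinitely costly. The proof accordingly uses large payments off the equilibrium path. Section~\ref{sec:finite} shows what remains when damages are finite.
\end{Remark}

\subsection{The setting with two firms}

Let $n=N=2$, $o(i)=i$, $s_i=\frac12$ and $c_i=2b\pi_i\lambda_i$, where $\pi_i$ is the unit profit. Up to additive constants, the costs are then the negatives of the payoffs in Section 3.1 of Aïd, Pang and Tan (2025). For $\{i,j\}=\{1,2\}$, their thresholds are
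\[
\hat z_{i,l}=y(1-\lambda_j^\gamma,c_i),\qquad \hat z_{i,h}=y(\lambda_i^\gamma,c_i),\qquad (z_{i,l},z_{i,h})=2^{1/(\gamma-1)}(\hat z_{i,l},\hat z_{i,h}).
\]
When $i$ exits first, their single regulator uses $(\hat z_{i,l},\hat z_{j,h})$ and their competing regulators use $(z_{i,l},z_{j,h})$. Note that $z_j=z_{j,h}$.

\begin{Proposition}\label{prop:two}
Assume that $x_0\le\hat z_{i,l}\le z_{j,h}$ for both orders $(i,j)$. The least total cost of an equilibrium is
\[
x_0^m\min_{(i,j)}\Big\{\Phi(1-\lambda_j^\gamma,c_i;\hat z_{i,l})+\Phi(\lambda_j^\gamma,c_j;z_{j,h})\Big\}-a\ell x_0^\gamma .
\]
It is attained when, for a minimising order, firm $i$ exits at $\hat z_{i,l}$ and firm $j$ at $z_{j,h}$.
\end{Proposition}

Voluntary payments thus move the first exit to the cooperative threshold and leave the second at the non-cooperative one.

\section{Economic application}\label{sec:appli}

We use the crude oil parameters of Aïd, Pang and Tan (2025): $\mu=0.02$, $\sigma=0.08$, $\rho=0.1$, $\gamma=4$ and $x_0=100$ Mb/d. The market shares are $13/23$ for the USA and $10/23$ for Saudi Arabia. We take a common unit profit $\pi$ with $\pi/\ell=x_0^3$ and recompute all thresholds from the formulas above, so they differ somewhat from those of their table. Then $m=3.551$ and Proposition~\ref{prop:two} applies. In each of the three regimes, the cheaper order has Saudi Arabia exit first.

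\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & Saudi Arabia & USA & Excess cost\\
\midrule
Single regulator & 108 (5 y) & 244 (53 y) & 0\\
Two regulators, no payments & 136 (18 y) & 307 (67 y) & 14.6\%\\
Two regulators, voluntary payments & 108 (5 y) & 307 (67 y) & 2.0\%\\
\bottomrule
\end{tabular}
\caption{Exit thresholds in Mb/d, with expected exit times. The excess cost over the single regulator is a share of the present value $b\pi x_0$ of the industry's profits.}
\end{table}

Voluntary payments remove 86\% of the excess cost and bring the first exit forward by about fourteen years. By Theorem~\ref{thm:last}, the gain can be shared so that both countries are better off than without payments.

\section{Conclusion}

The absence of enforcement restricts the closing of polluting firms in a precise way. The surplus of the plan must stay nonnegative, and each exit must be covered by the surplus of the exits still to come. In the model of Aïd, Pang and Tan, only the last exit is affected. These results describe what countries can sustain, and they do not select an equilibrium. Mixed strategies, privately known profits and jumps in information are not covered.

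\appendix
\section{Appendix}

\subsection{Two lemmas}

\begin{Lemma}\label{lem:snell}
Let $\xi$ be an optional process with lower semicontinuous paths on $[0,\infty]$, such that $\sup|\xi|$ has a finite moment of some order greater than one. There is an optional process $v\le\xi$ with $v_\nu=\essinf_{\tau\ge\nu}\E_\nu[\xi_\tau]$ for all stopping times $\nu$, and the following hold.

\smallskip\noindent{\rm(i)} We have $v=M+R$, with $M$ a uniformly integrable martingale and $R$ adapted and nondecreasing.

\smallskip\noindent{\rm(ii)} The time $\tau^*(\nu):=\inf\{t\ge\nu:v_t=\xi_t\}$ is optimal, $v=\xi$ at this time, and $R$ is constant on $[\nu,\tau^*(\nu)]$.

\smallskip\noindent{\rm(iii)} The processes $v$ and $R$ are left-continuous, so that $v$ is lower semicontinuous. They are continuous if $\xi$ is.
\end{Lemma}

\begin{proof}
Everything except left-continuity is classical optimal stopping theory with Mertens' decomposition; see El Karoui (1981, Chapter 2) and Kobylanski and Quenez (2012). Since $M$ is continuous, the left jumps of $v$ are nonnegative and occur at predictable times. Let $\nu$ be such a time, announced by $(\nu_l)$. The times $\tau^*(\nu_l)$ increase to some $\bar\tau\ge\nu$. By Fatou's lemma,
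\[
\E[v_{\nu-}]=\lim_l\E[\xi_{\tau^*(\nu_l)}]\ge\E[\xi_{\bar\tau}]\ge\E[v_\nu].
\]
Hence there is no jump at $\nu$.
\end{proof}

The second lemma divides a surplus among the countries while compensating each of them for waiting. A process is a \emph{martingale on} $[\nu,\tau]$ if its increments over $[\nu\wedge t,\tau\wedge t]$ form a martingale in $t$.

\begin{Lemma}\label{lem:share}
Let $\Sigma\ge0$ and the nondecreasing processes $K^1,\dots,K^n$ be continuous and adapted on $[\nu,\tau]$. Suppose that they are dominated by an integrable variable on each bounded time interval. Put $K:=\sum_iK^i$ and suppose that $\Sigma-K$ is a local martingale on $[\nu,\tau]$. Let $y^i\ge0$ be $\cF_\nu$-measurable with sum $\Sigma_\nu$.

Then there are continuous processes $Y^i\ge0$ such that $Y^i_\nu=y^i$, $\sum_iY^i=\Sigma$, and each $Y^i-K^i$ is a martingale on $[\nu,\tau]$. They can be chosen to depend locally on the data.
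\end{Lemma}

\begin{proof}
For $\epsilon\in(0,1]$, solve pathwise the linear equations
\[
\mathrm d\beta^i=\frac{\mathrm dK^i-\beta^i\,\mathrm dK}{\Sigma+\epsilon},\qquad \beta^i_\nu=\frac{y^i+\epsilon/n}{\Sigma_\nu+\epsilon}.
\]
Then $\beta^i\ge0$ and $\sum_i\beta^i=1$. The process $Y^{i,\epsilon}:=\beta^i(\Sigma+\epsilon)$ satisfies
\[
\mathrm d(Y^{i,\epsilon}-K^i)=\beta^i\,\mathrm d(\Sigma-K).
\]
So $Y^{i,\epsilon}-K^i$ is a local martingale on $[\nu,\tau]$. It is dominated on bounded intervals, uniformly in $\epsilon$, and is therefore a martingale.

For each $t$, take the weak $L^1$ limit of its increment over $[\nu\wedge t,\tau\wedge t]$, for $\epsilon=1/l$, along a fixed free ultrafilter on the integers $l$. The limits form a martingale, which has a continuous version $M^i$. Put $Y^i:=y^i+M^i+K^i-K^i_\nu$. Nonnegativity and the identity $\sum_iY^i=\Sigma$ pass to the weak limit at each fixed $t$, and then hold for all $t$ by continuity. Two sequences that agree on an event have weak limits that agree on it, which gives locality.
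\end{proof}

\subsection{Implementation of a plan}

In this subsection only, $A^i(S)$ denotes any family of nonnegative continuous adapted processes, and (F) is not assumed. We define \eqref{eq:defs}, (S1) and (S2) with respect to this family. A plan from $(\nu,S)$ is \emph{supported} if it satisfies (S1), (S2) and
\[
\E_\nu\big[A_{\tau_{r+1}}(S_r)\1_{\{\tau_{r+1}<\infty\}}\big]<\infty\quad\text{for all }r.
\]
We call the family a \emph{system of threats} if it has the following four properties.

\begin{itemize}
\item[(a)] For $k\in S\cap\cN_i$, $A^i(S)\le C^k+A^i(S\setminus k)$. For $k\in S\setminus\cN_i$, $A^i(S\setminus k)\le A^i(S)$.
\item[(b)] The process $A^i(S)+\int_0^\cdot D^i(S)\dd s$ is the sum of a martingale and a continuous nondecreasing process $K^i(S)$ starting at $0$. Moreover, $\sup_{t\le T}A^i_t(S)$ is integrable for each $T$.
\item[(c)] For any play, country $i$ and event $E\in\cF_{t_0}$ with $\E[\1_E\int_{t_0}^\infty D^i_t(S_t)\dd t]<\infty$, we have $\liminf_{T\to\infty}\E[\1_EA_T(S_T)]=0$.
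\item[(d)] From each $(\nu,S)$ there is a supported plan, depending locally on $\nu$, with no exit before a time $\theta^S(\nu)>\nu$. Almost surely, every sequence with $\nu_{l+1}\ge\theta^S(\nu_l)$ tends to infinity. We call this plan the \emph{delayed plan}.
\end{itemize}

\begin{Proposition}\label{prop:impl}
Fix a system of threats, a supported plan from $(\nu,S)$, and $\cF_\nu$-measurable variables $u^i\le A^i_\nu(S)$ with sum $V^0_\nu$. The game started at $(\nu,S)$ has an equilibrium with this plan and these costs. On its path, payments are made only just before exits. After every history, its play follows either the given plan or a delayed plan.
\end{Proposition}

\begin{proof}
\emph{Step 1: agreements.} An \emph{agreement} is a supported plan together with initial \emph{credits} $y^i\ge0$ that sum to its initial surplus. In stage $r$ the surplus $\Sigma=A(S_r)-V^r$ lies between $0$ and $A(S_r)$, by (S1), (S2) and (a). By (b), $\Sigma-\sum_iK^i(S_r)$ is a local martingale on the stage. Lemma~\ref{lem:share} extends the current credits to processes $Y^i\ge0$ with sum $\Sigma$. Define the \emph{promised cost} $U^i:=A^i(S_r)-Y^i$. Then
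\begin{equation}\label{eq:U}
U^i+\int D^i(S_r)\dd s\ \text{ is a martingale on the stage},\qquad |U^i|\le A(S_r).
\end{equation}

The agreement schedules two consecutive rounds at each finite $\tau_{r+1}$. Write $k=k_{r+1}$ and $j=o(k)$. In the \emph{payment round} the credits are reset to
\[
\hat Y^i:=A^i(S_r)-A^i(S_{r+1})\quad(i\ne j),\qquad \hat Y^j:=\bar A^k(S_r)-V^r .
\]
These are nonnegative by (a) and (S2), and they sum to $\Sigma$. Country $i$ pays $(\hat Y^i-Y^i)^+$ and receives $(Y^i-\hat Y^i)^+$, each payment being divided pro rata among the receivers.

In the \emph{exit round}, country $j$ closes $k$ and nobody pays. The credit of $j$ becomes $\hat Y^j+H^k(S_r)\ge0$, and the other credits become $0$. In both rounds, the promised cost of each country falls by exactly its net spending. Hence the new credits sum to $A(S_{r+1})-V^{r+1}$, and the construction continues.

\smallskip
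\emph{Step 2: strategies.} Start with the given plan and the credits $A^i_\nu(S)-u^i$. Every country proposes the date of the next round scheduled by the agreement in force. A round held at this date is the scheduled round, and the scheduled actions are prescribed. In a round held earlier, doing nothing is prescribed.

Suppose that some actions differ from the prescription in a round held at $T$, and let $i$ be the first offender by index. After this round, the agreement is replaced by the delayed plan from $T$ and the current open set. Country $i$ gets zero credit, and country $i+1$ (modulo $n$) gets the whole surplus. A round held later than scheduled cannot result from a unilateral deviation. If one occurs, the same replacement is made with $i=1$ just before it.

These strategies are local. Each agreement schedules at most $2N$ rounds. By (d), only finitely many agreements can reach a scheduled round in bounded time. So the strategies do not chatter.

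\smallskip
\emph{Step 3: one round.} Fix a country $i$ and a round. Let $S'$ be the set left open by the prescribed actions of the other countries, and let $p'$ be the amount they are to pay $i$. Just before the round,
\begin{equation}\label{eq:IC}
U^i\le A^i(S')-p'.
\end{equation}
Indeed, in a payment round $p'\le Y^i$. In the exit round of a foreign firm, $p'=0$ and $U^i=A^i(S')$. In every other round, $p'=0$ and $Y^i\ge0$.

Suppose that $i$ departs from the prescription, closing a set $B$ and paying $p\ge0$. By (a) and \eqref{eq:IC}, its net spending plus its new promised cost is
\[
C(B)+p-p'+A^i(S'\setminus B)\ \ge\ A^i(S')-p'\ \ge\ U^i .
\]
If $i$ conforms, its net spending plus its new promised cost equals $U^i$.

\smallskip
\emph{Step 4: the whole play.} Fix a history ending at a date $T_0$, and let $i$ use any deviation. Take $E\in\cF_{T_0}$ on which $T_0$ is bounded and the future outlays of $i$ are integrable. Such events exhaust the set on which its conditional expected outlays are finite, and elsewhere its cost is $+\infty$. Let $T$ exceed the bound on $T_0$. Using \eqref{eq:U} between rounds and Step 3 at rounds, we get for each $q$
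\[
\E[\1_EU^i_{T_0}]\le\E\big[\1_E\,(\text{outlays}-\text{receipts}+U^i)\big].
\]
On the right, outlays and receipts are accumulated up to round $q$ or time $T$, whichever comes first, and $U^i$ is evaluated there.

Let $q\to\infty$, using monotone convergence for outlays and receipts and dominated convergence for $U^i$. Then let $T\to\infty$ along a sequence given by (c). The term in $U^i$ vanishes by \eqref{eq:U}. Hence the receipts are integrable on $E$, and the cost of $i$ is at least $U^i_{T_0}$.

If $i$ conforms, its conditional expected outlays are finite, because the plan is supported and each payment is at most $A_{\tau_{r+1}}(S_r)$. All the inequalities are then equalities, so its cost is $U^i_{T_0}$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:all} and \ref{thm:best}}

From now on, $A^i(S)$ is again the stand-alone cost.

\medskip
\noindent\emph{Step 1: stand-alone costs.} If $S\cap\cN_i=\emptyset$, then $A^i_t(S)=\E_t\int_t^\infty D^i_s(S)\dd s$ and $K^i(S)=0$. Otherwise, $A^i(S)$ is the value of the stopping problem with running cost $D^i(S)$ and stopping cost $\min_{k\in S\cap\cN_i}(C^k+A^i(S\setminus k))$. By induction and Lemma~\ref{lem:snell}, it is continuous, an optimal stand-alone plan exists, and (b) holds. Moreover, $K(S):=\sum_iK^i(S)$ increases only on the closed set
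\[
\Gamma(S):=\{t<\infty:\ H^k_t(S)=0\text{ for some }k\in S\}.
\]
Property (c) holds because $0\le A_t(S)\le\E_t\int_t^\infty D_s(S)\dd s$. This bound also shows that every self-enforcing plan is supported.

The first part of (a) is clear. For $k\in S\setminus\cN_i$, use the optimal stand-alone plan of $i$ for $S$, with open sets $S_s$, in the problem for $S\setminus k$. This gives
\begin{equation}\label{eq:wind}
A^i_t(S)-A^i_t(S\setminus k)\ \ge\ \E_t\int_t^\infty\big(D^i_s(S_s)-D^i_s(S_s\setminus k)\big)\dd s .
\end{equation}
By (E), the integrand is at least a strictly positive process $d_s$, namely the minimum of these differences over all $i$, $k$ and open sets. This proves (a). It also shows that
\[
\Omega^k(S):=A(S)-\bar A^k(S)\ \ge\ \omega,\qquad\text{where }\omega_t:=\E_t\int_t^\infty d_s\dd s .
\]
The process $\omega$ is a continuous supermartingale which is positive at each fixed date. Almost surely, it is therefore positive at all dates.

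\medskip
\noindent\emph{Step 2: necessity.} A country $i$ can always stop paying and follow an optimal stand-alone plan. By (E), its cost is then at most $A^i$, whatever the others do.

Consider a Nash equilibrium, and let $U^i_\nu$ be the conditional expected net cost of $i$ after a stopping time $\nu$. Country $i$ can call a round at $\nu$ and switch to the above behaviour on the event
\[
\{T_q\le\nu<T_{q+1}\}\cap\{U^i_\nu>A^i_\nu(S_\nu)\}.
\]
By locality, the play is unchanged outside this event. So the event is null. Payments are integrable and cancel in the sum over $i$, which gives (S1). In the same way, $u^i\le A^i_0(\cN)$ and $\sum_iu^i=V_0$.

Now consider a round in which a set $B$ of firms closes and $S$ remains open. Write $B_i:=B\cap\cN_i$, and let $U^i$ be the cost of $i$ after the round. Country $i$ could instead do nothing in this round and then stand alone. Its receipts in the round would be the same, so
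\[
U^i+C(B_i)\le A^i(S\cup B_i).
\]
For any $R\subset B$, with $R_i:=R\cap\cN_i$, property (a) then gives
\begin{equation}\label{eq:serial}
U^i+C(R_i)\le A^i(S\cup B_i)-C(B_i\setminus R_i)\le A^i(S\cup R_i)\le A^i(S\cup R).
\end{equation}
List the exits of the round one by one. Let $k$ be one of them, and let $R$ consist of $k$ and those listed after it. The remaining total cost just before the exit of $k$ is $\sum_i(U^i+C(R_i))$. Apply \eqref{eq:serial} with $R$ to country $o(k)$, and with $R\setminus k$ to the other countries. The sum of these inequalities is (S2). This proves (ii)$\Rightarrow$(iii) in Theorem~\ref{thm:all}. The implication (i)$\Rightarrow$(ii) is immediate.

\medskip
\noindent\emph{Step 3: the recursion.} We show by induction on $|S|$ that $W(S)$ is left-continuous and lower semicontinuous, and that $\Sigma(S):=A(S)-W(S)\ge0$. This is clear for $S=\emptyset$.

For $S\ne\emptyset$, the induction hypothesis shows that each $F^k(S)$ is closed. Hence the process
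\[
\xi_t:=\min\Big\{e^{-t}+\E_t\int_t^\infty D_s(S)\dd s,\ \ \min_{k:\,t\in F^k(S)}\big(C^k_t+W_t(S\setminus k)\big)\Big\},\qquad\xi_\infty:=0,
\]
is lower semicontinuous. Stopping where the first term attains the minimum is strictly worse than never stopping. So \eqref{eq:W} is the stopping problem with running cost $D(S)$ and stopping cost $\xi$. Lemma~\ref{lem:snell} gives the regularity of $W(S)$, an optimal pair $(\tau,k)$, and a decomposition
\[
W(S)+\int_0^\cdot D(S)\dd s=M+R.
\]

At a date where $H^k(S)=0$, we have
\[
C^k+W(S\setminus k)=\bar A^k(S)-\Sigma(S\setminus k).
\]
Such a date therefore belongs to $F^k(S)$, and
\begin{equation}\label{eq:gamma}
\Sigma(S)\ge\omega\quad\text{on }\Gamma(S).
\end{equation}
Let $\tau$ be the first date in $\Gamma(S)$ from $t$ on, and let $k$ satisfy $H^k_\tau(S)=0$. The process $K(S)$ is constant on $[t,\tau]$. Using $(\tau,k)$ in \eqref{eq:W} thus gives
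\begin{equation}\label{eq:base}
\Sigma_t(S)\ \ge\ \E_t\big[\big(\Omega^k_\tau(S)+\Sigma_\tau(S\setminus k)\big)\1_{\{\tau<\infty\}}\big]\ \ge\ 0 .
\end{equation}
This completes the induction.

The plan formed by the successive optimal pairs has $V^r=W(S_r)$. It satisfies (S1) because $\Sigma\ge0$, and (S2) by the definition of $F^k$. Conversely, take any self-enforcing plan. If $V^{r+1}\ge W(S_{r+1})$, then (S2) gives $\tau_{r+1}\in F^{k_{r+1}}(S_r)$ on $\{\tau_{r+1}<\infty\}$, and so $V^r\ge W(S_r)$. By backward induction, $V_0\ge W_0(\cN)$.

\medskip
\noindent\emph{Step 4: the delayed plan.} For $S=\emptyset$, property (d) is trivial. Fix $S\neq\emptyset$ and drop it from the notation. With $\varepsilon$ as in Theorem~\ref{thm:best}(iii), define the stopping time
\[
\theta(\nu):=\inf\big\{s>\nu:\ \Sigma_s<K_s-K_\nu\ \text{ or }\ R_s-R_{\nu+}>\varepsilon(s)\big\}.
\]
We check two pathwise facts.

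First, $\theta(\nu)>\nu$. The second condition in the definition fails just after $\nu$. So does the first one if $K$ is constant just after $\nu$. If $K$ is not, then $\Gamma$ accumulates at $\nu$ from the right. In that case $\Sigma_{\nu+}\ge\omega_\nu>0$ by \eqref{eq:gamma}, and the first condition fails again.

Second, for each finite $T$ we have $\theta(\nu)\ge T$ whenever $\nu<T$ is close enough to $T$. Indeed, $R$ is left-continuous, and either $K$ is constant just before $T$ or $\Sigma_{T-}\ge\omega_T>0$.

Together, these two facts exclude a bounded sequence with $\nu_{l+1}\ge\theta(\nu_l)$.

The delayed plan waits until $\theta=\theta(\nu)$ and then follows the optimal plan of Step 3. By left-continuity, $\Sigma_\theta\ge K_\theta-K_\nu$, including when $\theta=\infty$. For $s\in[\nu,\theta]$, the surplus of the delayed plan is therefore
\[
A_s-\E_s\Big[\int_s^\theta D_t\dd t+W_\theta\Big]=\E_s\big[\Sigma_\theta-(K_\theta-K_s)\big]\ \ge\ 0 .
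\]
So the delayed plan is self-enforcing, and (d) holds. For $s\in[\nu,\theta)$, left-continuity of $R$ also shows that its remaining cost is
\begin{equation}\label{eq:reneg}
W_s+\E_s[R_\theta-R_s]\ \le\ W_s+(R_{s+}-R_s)+\varepsilon(s)\ =\ W_{s+}+\varepsilon(s).
\end{equation}

\medskip
\noindent\emph{Step 5: conclusion.} By Steps 1 and 4, the stand-alone costs form a system of threats. Proposition~\ref{prop:impl} gives (iii)$\Rightarrow$(i) in Theorem~\ref{thm:all} and the statement on payments. Theorem~\ref{thm:best}(i) then follows from Step 3. Every equilibrium cost vector satisfies $u^i\le A^i_0(\cN)$ and $\sum_iu^i\ge W_0(\cN)$, and every vector of the simplex is attained. This gives (ii). Part (iii) follows from \eqref{eq:reneg} and $W\le W_+$. \qed

\subsection{Proof of Theorem~\ref{thm:small}}

Fix $\eta\in(0,1/2)$ and put $\underline s:=\min_is_i$. Define
\[
O_t:=\esssup_{\tau\ge t}\E_t\big[\underline s\,\phi(\eta/n)P_\tau-\bar C_\tau\big],\qquad
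g_t:=\underline s\,P_t\,\phi\Big(\frac{O_t}{n\phi'(1)P_t}\Big).
\]
The process $O$ is a continuous nonnegative supermartingale. By the assumption of the theorem it is positive at each fixed date, hence at all dates. So $g$ is continuous and positive.

\medskip
\noindent\emph{Step 1: $\Sigma_t(S)\ge g_t$ whenever $\lambda(S)\ge\eta$.} Consider the plan from $(t,S)$ that closes a firm as soon as its sacrifice is zero. Let $q_j:=\lambda(S\cap\cN_j)$. Let $f_j(s)$ be the market share closed by country $j$ up to time $s$, and let $f:=\sum_jf_j$.

Suppose that $j$ closes $k$ when its open market share is $q$. By \eqref{eq:wind} and convexity, $\Omega^k\ge\underline s\,P\,(\phi(q)-\phi(q-\lambda_k))$. Iterating \eqref{eq:base} gives
\begin{equation}\label{eq:jensen}
\Sigma_t(S)\ge\underline s\,\E_t\int_t^\infty Z_s\sum_j\big(\phi(q_j)-\phi(q_j-f_j(s))\big)\dd s\ge\underline s\,\E_t\int_t^\infty Z_s\,\phi\big(f(s)/n\big)\dd s .
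\end{equation}

Choose $j$ with $q_j\ge\eta/n$. Standing alone, it may close all its firms at any stopping time, so
\[
A^j_t(S)\le s_jP_t\,\phi(\lambda(S))-O_t.
\]
Along the plan, $A^j$ plus the accumulated costs of $j$ is a martingale between exits. It does not move at the exits of $j$ and it falls at foreign exits. So the cost of $j$ under the plan is at most $A^j_t(S)$. This cost is also at least
\[
s_jP_t\,\phi(\lambda(S))-\phi'(1)\,\E_t\int_t^\infty Z_sf(s)\dd s.
\]
Hence $\E_t\int_t^\infty Z_sf(s)\dd s\ge O_t/\phi'(1)$. Jensen's inequality in \eqref{eq:jensen} now gives the claim.

\medskip
\noindent\emph{Step 2: comparison.} Take any plan. Let $\varrho$ be the first index $r$ such that $\tau_r$ is finite and does not belong to $F^{k_r}(S_{r-1})$. Put $\tau_\varrho=\infty$ if there is none. The process $W(S_r)+\int D(S_r)\dd s$ is a submartingale in each stage. At the exits before $\varrho$, we have $W(S_{r-1})\le C^{k_r}+W(S_r)$. Since $W(S)\le P\,\phi(\lambda(S))$, it follows that
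\[
W_0(\cN)\le V_0+\E\big[P_{\tau_\varrho}\,\phi(\lambda(S_{\varrho-1}))\1_{\{\tau_\varrho<\infty\}}\big].
\]

In the present model, $A^j(S)$ increases with $S$, so $\bar A^k(S)\ge A(S\setminus k)$. At $\tau_\varrho$ we therefore have $\Sigma(S_\varrho)<C^{k_\varrho}\le\delta\bar C$. By Step 1, either $\lambda(S_\varrho)<\eta$ or
\[
\tau_\varrho\ge\zeta_\delta:=\inf\{t:\ g_t\le\delta\bar C_t\}.
\]
For $\delta\le\eta$, this gives
\[
W_0(\cN)-V_0\le\phi(2\eta)P_0+\phi(1)\,\E\int_{\zeta_\delta}^\infty Z_s\dd s .
\]
As $\delta\to0$ we have $\zeta_\delta\to\infty$, so the last term vanishes. It remains to let $\eta\to0$. \qed

\subsection{Proof of the results of Section~\ref{sec:gbm}}

Discounted quantities are taken to be zero at infinite times. Suppose that $\E\int_0^\tau e^{-\rho t}X_t^\gamma\dd t<\infty$. Then $\E[e^{-\rho T}X_T^\gamma\1_{\{\tau>T\}}]\to0$ along a sequence of dates $T\to\infty$. The same holds with exponent $m$, because $x^m\le1+x^\gamma$. Itô's formula at $\tau\wedge T$ then gives
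\begin{equation}\label{eq:ito}
\E\int_0^\tau e^{-\rho t}X^\gamma_t\dd t=a\,\E[e^{-\rho\tau}X_\tau^\gamma]-ax_0^\gamma,\qquad \E[e^{-\rho\tau}X_\tau^m]=x_0^m .
\end{equation}

Put $\Delta_k:=s_{o(k)}\lambda_k^\gamma$. When only $k$ is open, closing it as soon as $X\ge z_k$ costs its country $e^{-\rho t}w_k(X_t)$, where
\[
w_k(x):=\begin{cases}\Phi(\Delta_k,c_k;z_k)\,x^m-a\ell\Delta_kx^\gamma,&x<z_k,\\ c_kx,&x\ge z_k.\end{cases}
\]
We have $0\le w_k(x)\le\Phi(\Delta_k,c_k;z_k)x^m$, and $w_k(x)<c_kx$ for $x<z_k$. The function $w_k$ is $C^1$. By Itô's formula, $e^{-\rho t}w_k(X_t)+\int_0^tD^{o(k)}_s(\{k\})\dd s$ has drift
\[
e^{-\rho t}\big(\ell\Delta_kX_t^\gamma-c_kX_t/b\big)\1_{\{X_t\ge z_k\}}.
\]
This drift is nonnegative because $\frac{m-1}{\gamma-m}\frac ba>1$, which follows from the convexity of $p\mapsto\mu p+\frac12\sigma^2p(p-1)$.

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:last}.}

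\smallskip\noindent\emph{Step 1: necessity.} Equilibrium costs are finite, so expected damages are finite. After the last exit, each country can guarantee a cost of zero. The costs sum to zero, so they all vanish. In the round of the last exit, country $o(k_N)$ could leave $k_N$ open, stop paying, and close it when $X\ge z_{k_N}$. Hence $c_{k_N}X_{\tau_N}\le w_{k_N}(X_{\tau_N})$, which is \eqref{eq:last}.

\medskip
\noindent\emph{Step 2: threats of any size.} Let $\bar z:=\max_kz_k$, and fix an integer
\[
\kappa_0\ge\ell e^{1/a}+\Phi\Big(1,\sum_kc_k;\bar z\Big)+\sum_k\Phi(\Delta_k,c_k;z_k).
\]
For $\kappa\ge\kappa_0$, define
\[
G^\kappa_t:=\kappa e^{-\rho t}(X_t^m+X_t^\gamma),\qquad
A^i_t(S):=\begin{cases}\sum_{k\in S}e^{-\rho t}w_k(X_t),&S\subset\cN_i,\\ G^\kappa_t,&\text{otherwise.}\end{cases}
\]
We check that this is a system of threats.

Property (a) follows from the bounds on $w_k$. Property (b) holds because $G^\kappa$ is a submartingale and $\lambda(S)^\gamma\ge\sum_{k\in S}\lambda_k^\gamma$. Property (c) follows from
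\[
A_T(S_T)\le n\kappa e^{-\rho T}(1+2X_T^\gamma)\1_{\{S_T\ne\emptyset\}}.
\]

For (d), take $\theta(\nu)=\nu+1$. The delayed plan waits until $\nu+1$, and then closes all the firms in succession as soon as $X\ge\bar z$. At any time $t$, the expected damages during the rest of the wait are at most $\ell e^{1/a}e^{-\rho t}X_t^\gamma$. The expected cost after the wait is at most $\Phi(1,\sum_kc_k;\bar z)e^{-\rho t}X_t^m$. Thus $V^r\le G^\kappa$ in every stage.

If $S\ne\emptyset$, one of the terms of $A(S)$ equals $G^\kappa$, which gives (S1). If $S\setminus k\ne\emptyset$, one of the terms of $\bar A^k(S)$ equals $G^\kappa$. This is the term of $o(k)$ when $S\not\subset\cN_{o(k)}$, and any other term otherwise. So (S2) holds at all exits but the last. At the last exit, (S2) reads $c_kX\le w_k(X)$, which holds because $X\ge\bar z$. Finally, $X\le\max(\bar z,X_{\nu+1})$ at the exit date, so the plan is supported.

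By Proposition~\ref{prop:impl}, for each $(\nu,S)$, $i$ and $\kappa\ge\kappa_0$, the game started at $(\nu,S)$ has an equilibrium $\mathcal E(i,\kappa)$ in which the cost of $i$ is $A^i_\nu(S)$.

\medskip
\noindent\emph{Step 3: the equilibrium path.} Take a plan with finite expected damages that satisfies \eqref{eq:last}. Its expected exit costs are finite, since $\E[e^{-\rho\tau}X_\tau]\le x_0$. The plan is carried out with one exit per round.

From the first stage in which all the open firms belong to a single country $j$, we keep an account $Y$ for $j$. It starts at $0$, grows with $K^j(S_r)$, and rises by $H^k(S_r)$ after the exit of $k$. These quantities do not depend on $\kappa$. Country $j+1$ (modulo $n$) pays out the account in full at each integer date, and in a round held just before each exit. By \eqref{eq:last}, the last exit adds nothing to the account.

By construction, the sum of $A^j(S_t)-Y_t$ and the accumulated net cost of $j$ is a martingale from that stage on. Taking expectations and using (c), we see that the total amount credited to the account has expectation at most that of the running and exit costs of $j$. In particular $\E[Y_T]\to0$. Using (c) again, the remaining cost of $j$ is $A^j(S_t)-Y_t$. The remaining costs of all countries are finite.

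If at least two countries host firms, we may add an initial round with arbitrary payments. This yields any division of the total cost.

\medskip
\noindent\emph{Step 4: deviations.} Every country proposes the next scheduled date and does nothing in earlier rounds. Consider the first round in which the actions differ from the prescription. Let $T$ be its date and $i$ the first offender by index. Let $U^i$ be the cost of $i$ from this round on if everybody conforms, and define $S'$ and $p'$ as in \eqref{eq:IC}. After the round, play switches to $\mathcal E(i,\kappa)$, where $\kappa\ge\kappa_0$ is the least integer with $G^\kappa_T\ge U^i+p'$. At a round held later than scheduled, play switches at once to $\mathcal E(1,\kappa_0)$.

The continuation is an equilibrium. So, as in Step 3 of the proof of Proposition~\ref{prop:impl}, a unilateral offender bears a cost of at least $A^i_T(S')-p'$. It remains to check \eqref{eq:IC}, and there are three cases.
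\begin{itemize}
\item If $S'\not\subset\cN_i$, it holds by the choice of $\kappa$.
\item If $\emptyset\ne S'\subset\cN_i$, then $i$ is the holder of the account. We have $U^i=A^i(S')-Y$ and $p'\in\{0,Y\}$, with $Y=0$ in the round in which the last foreign firm exits.
\item If $S'=\emptyset$, both sides are zero.
\end{itemize}
Proposing other dates only inserts empty rounds. Hence no deviation is profitable, and (i) is proved.

\medskip
\noindent\emph{Step 5: proof of {\rm(ii)}.} Write $k=k_N$. The plan changes only on $\{X_{\tau_N}<z_k\}$. On this event, by \eqref{eq:ito}, the conditional total cost of waiting for $z_k$ and then closing is at most $\Phi(\lambda_k^\gamma,c_k;z_k)\,e^{-\rho\tau_N}X_{\tau_N}^m$. The new plan thus has finite expected damages, and (i) applies to it. We conclude with $\E[e^{-\rho\tau_N}X^m_{\tau_N}]=x_0^m$ and
\[
\Phi(\lambda_k^\gamma,c_k;z_k)=\lambda_k^m\,\Phi(1,c_k/\lambda_k;\lambda_kz_k).\tag*{\qed}
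\]

\medskip
\noindent{\bf Proof of Proposition~\ref{prop:two}.} Take the plan of an equilibrium. By \eqref{eq:ito}, the variable $e^{-\rho\tau_2}(X_{\tau_2}/x_0)^m$ is the density of a probability $\mathbb Q$ on $\cF_{\tau_2}$, under which $\tau_2<\infty$. Apply \eqref{eq:ito} on $[0,\tau_1]$ and, conditionally on $\cF_{\tau_1}$, on $[\tau_1,\tau_2]$. This gives
\[
V_0=x_0^m\,\E^{\mathbb Q}\Big[\Phi(1-\lambda_{k_2}^\gamma,c_{k_1};X_{\tau_1})+\Phi(\lambda_{k_2}^\gamma,c_{k_2};X_{\tau_2})\Big]-a\ell x_0^\gamma .
\]
The first term in the expectation is smallest at $X_{\tau_1}=\hat z_{k_1,l}$. The second increases in $X_{\tau_2}$ beyond $\hat z_{k_2,h}$, and \eqref{eq:last} gives $X_{\tau_2}\ge z_{k_2,h}>\hat z_{k_2,h}$. This proves the lower bound. Since $x_0\le\hat z_{i,l}\le z_{j,h}$, the hitting times of these two levels attain it. They form the plan of an equilibrium by Theorem~\ref{thm:last}. \qed

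\end{document}
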